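# Gadgets, Subexponential Time, and a Square-Root Threshold for MAX 2CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

For MAX 2CSP over an alphabet of size $q$, the best approximation ratio in polynomial time is $\Theta(\log q/q)$ unless P = NP. We show that subexponential time beats this threshold by a power of $q$, with no assumption on the constraints or on the constraint graph.

For fixed $q$ and every $\beta\in(1/2,1)$, we give an algorithm that runs in time $2^{O(n^\beta\log n)}$ and satisfies an $\Omega_\beta(q^{-1/(2\beta)})$ fraction of any satisfiable instance on $n$ variables. Taking $\beta=1-\Theta(1/\log q)$ gives $\Omega(1/\sqrt q)$. We prove that this is optimal up to a constant factor for the Lasserre hierarchy, even with linearly many levels. On arbitrary instances we obtain the ratio $\Omega(q^{-2/3})$ in subexponential time, and for every $\beta>0$ a ratio $\Omega_\beta(q^{-1+\gamma})$, with $\gamma=\gamma(\beta)>0$, in time $2^{O(n^\beta\log n)}$.

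It follows that no gadget reduction from parity constraints can have constant completeness and soundness $o(1/\sqrt q)$. Moreover, suppose that 3SAT needs randomized time $2^{n^{1-o(1)}}$. Then a nonadaptive two-query PCP for 3SAT with constant completeness and soundness $q^{-\alpha}$, $1/2<\alpha<1$, needs length $n^{2\alpha-o(1)}$ as $q\to\infty$, and no fixed polynomial length allows soundness $q^{-1+o(1)}$.

## 1 Introduction

A gadget reduction rewrites an instance one small piece at a time, and so multiplies its size by only a constant. Consider, for example, the constraint that $p$ variables $X_0,\dots,X_{p-1}$ over $\mathbb F_p$ lie on a line, meaning that $X_i=a+a'i$ for some $a,a'$. Give each such constraint an auxiliary variable holding the pair $(a,a')$. Whenever two constraints share a primary variable, require their auxiliary variables to predict the same value for it. The result is an instance of MAX 2CSP over an alphabet of size $q=p^2$. It is satisfiable if the original system is. If the original system is random and has many more constraints than variables, only an $O(1/\sqrt q)$ fraction of the new constraints can be satisfied. We return to this example in Theorem 5.2.

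Trevisan, Sorkin, Sudan and Williamson [21] turned the search for gadgets into a linear program, and used its dual to prove that certain gadgets cannot be improved. They ended by contrasting one such lower bound with what reductions of other kinds can do. Håstad, Huang, Manokaran, O'Donnell and Wright [8] later proved a limit for a whole family of gadgets. Bounds of this type leave a basic question open. When gadgets fail to reach the true threshold of a problem, is this an accident of their format, or must every reduction of comparable size fail too?

For MAX 2CSP the true threshold is now known. Kindler, Kolla and Trevisan [11] achieve the ratio $\Omega(\log q/q)$ in polynomial time. The reduction of Khot, Kindler, Mossel and O'Donnell [10], together with the recent proof of the Unique Games Conjecture [17], shows that improving this by more than a constant factor is NP-hard. Nearly satisfiable instances are hardly easier: Minzer and Zheng [13] proved it NP-hard, for large $q$, to distinguish value $1-\epsilon$ from value $q^{-1+\epsilon}$. This improved on Chan's soundness of $O(\log q/\sqrt q)$ [6]. All these reductions raise the size of the instance to a large power. Two-query PCPs of almost linear length are known [15, 2], but their alphabets are far larger for a given soundness.

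We show that short reductions cannot reach the true threshold, because a subexponential algorithm gets past it. Fix $q$ and $\beta\in(1/2,1)$. Given any instance of value $c$ on $n$ variables, our algorithm runs in time $2^{O(n^\beta\log n)}$ and finds an assignment of value

$$\Omega_\beta\big(c\,(c/q)^{1/(2\beta)}\big).$$

For $\beta=1-\Theta(1/\log q)$ the value is $\Omega(c^{3/2}/\sqrt q)$. The algorithm rounds a solution of the Lasserre hierarchy. The opening example shows that, when $c$ is a constant, no rounding of that hierarchy gains more than a further constant factor, even at level $\Omega(n)$.

A variant of the algorithm gives an approximation ratio for instances of any value. It achieves $\Omega(q^{-2/3})$ in subexponential time, and it beats the polynomial-time threshold by a power of $q$ however small the exponent $\beta$ is.

These algorithms bound the length of probabilistically checkable proofs. Assume that 3SAT needs randomized time $2^{n^{1-o(1)}}$, and consider nonadaptive two-query PCPs for it with constant completeness. Almost linear length forces soundness $\Omega(1/\sqrt q)$. In particular, the alphabet in Moshkovitz's Projection Games Conjecture [14], in its almost-linear-size form, must have size $\Omega(1/s^2)$ for constant soundness $s$. For large $q$, soundness $q^{-\alpha}$ with $1/2<\alpha<1$ forces length essentially $n^{2\alpha}$. As $\alpha\to1$ the exponent of the length must tend to infinity, so the growing exponent in [13] is unavoidable.

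Two questions remain open. Our matching bound concerns the Lasserre hierarchy and not all algorithms. Also, for instances of very small value we leave a gap between the ratios $q^{-2/3}$ and $q^{-1/2}$.

**Related work.** The closest results are the subexponential algorithms of Arora, Barak and Steurer [1] for unique games and of Steurer [20] for $d$-to-1 games; see also Hopkins, Schramm and Trevisan [9]. Those algorithms exploit the special form of the constraints. We take from [1, 20] the argument that many large eigenvalues produce a small set that expands poorly. The use of conditioning to reduce global correlation is due to Barak, Raghavendra and Steurer [5] and to Raghavendra and Tan [18]. Cheeger inequalities for block matrices were studied by Bandeira, Singer and Spielman [3]. Bansal et al. [4] earlier used exponential-time approximation algorithms to limit PCP parameters.

The new ingredient is Lemma 3.3. It normalizes a block matrix of correlations by matrix-valued degrees, and thereby avoids the quadratic loss in Cheeger's inequality. This is what gives the sharp exponent $1/2$; the same argument with scalar entries gives $2/3$.

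**Organization of this paper.** Section 2 fixes notation and recalls the Lasserre hierarchy. Section 3 proves the partitioning lemma on which the algorithms rest. Section 4 gives the algorithms, and Section 5 the matching integrality gap. Section 6 derives the lower bounds for gadgets and for proof systems.

## 2 Definitions

Write $[q]=\{1,\dots,q\}$, with $q\ge2$ throughout. The Frobenius norm of a matrix is $\|\cdot\|_F$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Running times omit a factor polynomial in the length of the input.

**Definition 2.1** An instance of **MAX 2CSP$_q$** has variables $x_1,\dots,x_n$ over $[q]$ and a list of constraints. A constraint $e$ consists of two distinct variables $u,v$, a relation $R_e\subseteq[q]^2$, and a weight $w_e\ge0$, where $\sum_e w_e=1$. The **value** of an assignment is the weight of the constraints with $(x_u,x_v)\in R_e$. The largest value is denoted $\mathrm{opt}$.

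A **label** $i=(u,a)$ stands for the event $x_u=a$. A **pair** $f=\{i,j\}$ consists of two labels of distinct variables. An **$r$-junta** is a function on $[q]^n$ that depends on at most $r$ variables.

**Definition 2.2** A **level-$r$ solution** (of the Lasserre hierarchy [12]) is a linear functional $\mu$ on the span of the real $2r$-juntas, such that $\mu(1)=1$ and $\mu(P^2)\ge0$ for every $P$ in the span of the $r$-juntas. Its **value** is $\sum_e w_e\,\mu(\mathbf 1[e\text{ is satisfied}])$.

We use the following standard properties (see [5]).

- A level-$r$ solution gives consistent probability distributions on all sets of at most $r$ variables. We write $\mu(i)$ and $\mu(f)$ for the probabilities of a label and of a pair.
- Conditioning on the values of at most $t$ variables gives a solution of level $r-t$. The average of the conditioned solutions agrees with $\mu$.
- If new variables are defined as $k$-juntas of the old ones, then $\mu$ induces a solution of level $\lfloor r/k\rfloor$ on the new variables.
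- A level-$r$ solution of value at least $\mathrm{opt}/2$ can be found in time $(nq)^{O(r)}$.

Let $\mathrm{Cov}$ be the covariance matrix, under $\mu$, of the indicators of the $nq$ labels. It is positive semidefinite. Its $q\times q$ block for variables $u,v$ is $\mathrm{Cov}_{uv}$. For a distribution $\varphi$ on the variables, the **global correlation** of $\mu$ is

$$G_\varphi(\mu)=\sum_{u,v}\varphi(u)\varphi(v)\,\|\mathrm{Cov}_{uv}\|_F^2 .$$

**Lemma 2.3 [5, 18]** Let $\mu$ have level at least $t+2$, and let $\varphi$ be any distribution on the variables. There is a set $S$ of at most $t$ variables such that $\mathbb E_\sigma\, G_\varphi(\mu_\sigma)\le 2(\ln q)/t$. Here $\sigma$ is an assignment to $S$ drawn from $\mu$, and $\mu_\sigma$ is the conditioned solution.

**Proof:** Draw $u,v_1,\dots,v_t$ independently from $\varphi$. By the chain rule, the mutual informations $I(x_u;x_{v_j}\mid x_{v_1},\dots,x_{v_{j-1}})$ sum to at most $\ln q$. So for some $j$ and some choice of $S=\{v_1,\dots,v_{j-1}\}$, the mean of $I(x_u;x_v\mid x_S)$ over $u,v\sim\varphi$ is at most $(\ln q)/t$. By Pinsker's inequality, $\|\mathrm{Cov}_{uv}\|_F^2\le 2I(x_u;x_v)$ in each conditioned solution. □

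Table 1 summarizes our results.

| time, for fixed $q$ | value found if opt $\ge 1/2$ | ratio on all instances |
|---|---|---|
| polynomial [11] | $\log q/q$ | $\log q/q$ |
| $2^{O(n^\beta\log n)}$, any $\beta>0$ | $q^{-1+\gamma(\beta)}$ | $q^{-1+\gamma(\beta)}$ |
| the same, $1/2<\beta<1$ | $q^{-1/(2\beta)}$ | $q^{-2/(2\beta+1)}$ |
| the same, $\beta=1-1/(4\log_2q)$ | $q^{-1/2}$ | $q^{-2/3}$ |
| limit for Lasserre level $\Omega(n)$ | $q^{-1/2}$ | $q^{-1/2}$ |

Table 1: Factors independent of $q$ are omitted. In the second and third rows they depend on $\beta$. The first row is previous work.

## 3 The Basic Procedure

Our algorithms choose between two ways of rounding a solution. If the variables of a typical constraint are weakly correlated, we round all variables independently. If they are strongly correlated, we cut the instance into small pieces and solve each piece separately. In this section $\mu$ has level at least 2.

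**Definition 3.1** The **smoothed marginal** of a label $i$ is $\nu(i)=(\mu(i)+1/q)/2$. **Independent rounding** draws the label of each variable from $\nu$, independently. The **correlation matrix** $C$ has entries

$$C(i,j)=\frac{\mathrm{Cov}(i,j)}{2\sqrt{\nu(i)\nu(j)}}.$$

For $m\ge8$, a pair $f=\{i,j\}$ is **$m$-strong** if $\mu(f)\ge m\,\nu(i)\nu(j)$, and **$m$-weak** otherwise.

**Proposition 3.2**

1. $C$ is positive semidefinite, $C_{uu}\preceq I$, and $\|C_{uv}\|_F\le q\|\mathrm{Cov}_{uv}\|_F$.
2. Independent rounding selects a pair $f$ with probability at least $\max\{\mu(f)/(4q),\,1/(4q^2)\}$. If $f$ is $m$-weak, the probability is also at least $\mu(f)/m$.
3. If $f=\{i,j\}$ is $m$-strong, then $C(i,j)^2\ge m\,\mu(f)/16$ and $C(i,j)\ge m/(8q)$.

**Proof:** Every label has $2\nu(i)\ge\mu(i)$ and $2\nu(i)\ge1/q$. Parts 1 and 2 follow from this, from the definition of weakness, and from $\mathrm{Cov}_{uu}\preceq\mathrm{diag}(\mu(u,\cdot))$.

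For a strong pair, $\mu(i)\mu(j)\le4\nu(i)\nu(j)\le\mu(f)/2$. Hence $C(i,j)\ge\mu(f)/(4\sqrt{\nu(i)\nu(j)})$. Part 3 follows from $\mu(f)\ge m\nu(i)\nu(j)$ and $\sqrt{\nu(i)\nu(j)}\ge1/(2q)$. □

The next lemma supplies the pieces. To see what to expect, consider the opening example. Two adjacent variables share one of their two coordinates over $\mathbb F_p$, so $\|C_{uv}\|_F^2$ is of order $p$. This is a fraction $\lambda\approx1/p$ of the dimension $q$. If each line joins the first of its $p$ primary variables in a common random order, then a fraction of order $1/p$ of the constraints stay inside a group. The lemma says that a fraction of order $\lambda$ can always be kept, provided that the global correlation is small. A direct application of Cheeger's inequality would keep only $\lambda^2$.

**Lemma 3.3 [Main]** Consider a multigraph without loops on at most $N$ nodes, with edge weights $\omega_f\ge0$ that sum to 1. Put $\pi_i=1/N+\sum_{f\ni i}\omega_f$. Let $C$ be a positive semidefinite matrix with $k\times k$ blocks $C_{ij}$ indexed by the nodes, and with $C_{ii}\preceq I$. Let $0<\lambda\le1$, $\Lambda=12/\lambda$ and $K\ge1$, and suppose that

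$$\|C_{ij}\|_F^2\ge\lambda k\quad\text{for every edge } ij, \tag{1}$$

$$\sum_{i,j}\pi_i\pi_j\|C_{ij}\|_F^2\le\frac{K}{\Lambda^4N}. \tag{2}$$

Then for every integer $t\ge1$ there are disjoint sets of nodes, each of size at most $64\Lambda^{2t+3}K^{1+1/t}$, such that the edges lying inside the sets have total weight at least $K^{-1/t}/(64\Lambda)$.

**Proof:** Put $\psi=K^{-1/t}$. Note that $\sum_i\pi_i\le3$ and that every block $C_{ij}$ has operator norm at most 1. For a set $F$ of edges and a set $B$ of nodes, let $\omega_F(B)$ be the weight of the edges of $F$ inside $B$.

We claim that whenever $F$ has weight at least $1/2$, there is a set $B$ of the stated size with

$$\omega_F(B)\ge\frac{\psi}{32\Lambda}\,\pi(B)>0. \tag{3}$$

The lemma follows by choosing such sets one after another, with $F$ the edges that touch no earlier set. Nodes of earlier sets meet no edge of $F$, so they may be dropped from $B$. Each step removes weight at most $\pi(B)$ from $F$. When the weight of $F$ falls below $1/2$, we therefore have $\sum_B\pi(B)>1/2$, and (3) gives the required total.

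We prove the claim in three steps. Sums over edges are over $F$.

*Step 1: many large eigenvalues.* Define a symmetric block matrix $A$ and a block-diagonal matrix $D$ by

$$(Ay)_i=\sum_{f=ij}\omega_fC_{ij}y_j,\qquad D_i=\frac{\pi_i}{\Lambda}I+\frac14\sum_{f=ij}\omega_fC_{ij}C_{ji},$$

where the sums run over the edges at $i$. Then $(\pi_i/\Lambda)I\preceq D_i\preceq(\pi_i/3)I$.

Let $Z=\sum_{f=ij}\omega_f\|C_{ij}\|_F^2$, summed over all edges of $F$. By (1), $Z\ge\lambda k/2=6k/\Lambda$. We have $\mathrm{tr}(AC)=2Z$. Since $C_{ii}\preceq I$, we also have $\mathrm{tr}(DC)\le\mathrm{tr}\,D\le3k/\Lambda+Z/2\le Z$. Thus

$$\mathrm{tr}\big((A-D)C\big)\ge6k/\Lambda.$$

Let $M=D^{-1/2}AD^{-1/2}$ and $C'=D^{1/2}CD^{1/2}$. The norm of $M$ is at most $\Lambda$, because

$$|\langle y,Ay\rangle|\le\sum_i\pi_i\|y_i\|^2\le\Lambda\langle y,Dy\rangle.$$

Let $\Pi$ be the projection onto the eigenvectors of $M$ with eigenvalue greater than 1, and let $h$ be its rank. Then $M-I\preceq\Lambda\Pi$. By (2) and $D_i\preceq(\pi_i/3)I$, we have $\|C'\|_F\le\sqrt{K/N}/(3\Lambda^2)$. As $C'$ is positive semidefinite,

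$$\frac{6k}\Lambda\le\mathrm{tr}\big((M-I)C'\big)\le\Lambda\,\mathrm{tr}(\Pi C')\le\Lambda\sqrt h\,\|C'\|_F\le\frac{\sqrt{hK/N}}{3\Lambda}.$$

In particular, $h\ge3kN/K$.

*Step 2: two sparse vectors.* The numbers $\|\Pi z\|^2$, taken over the standard basis vectors $z$, sum to $h$. Each node has $k$ basis vectors, and $\sum_i\pi_i\le3$. So some basis vector $z_0$, at some node $i_0$, satisfies

$$\|\Pi z_0\|^2\ge\pi_{i_0}N/K\ge1/K.$$

Let $z_s=M^sz_0$. Then $\|z_s\|\ge\|\Pi z_0\|$ for all $s$. The ratios $\|z_{s+1}\|/\|z_s\|$ are nondecreasing, since $\|z_s\|^2=\langle z_{s-1},z_{s+1}\rangle$. Hence $\|z_{t+1}\|/\|z_t\|\ge\|z_t\|^{1/t}\ge\sqrt\psi$.

The vectors $y=D^{-1/2}z_t/\|z_t\|$ and $y'=D^{-1/2}z_{t+1}/\|z_{t+1}\|$ therefore satisfy

$$\langle y,Dy\rangle=\langle y',Dy'\rangle=1,\qquad\langle y',Ay\rangle\ge\sqrt\psi. \tag{4}$$

Define the norm $\|v\|_1=\sum_i\pi_i\|v_i\|$. From $D_i\succeq(\pi_i/\Lambda)I$ we get

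$$\|D^{-1/2}z_0\|_1\le\sqrt{\Lambda\pi_{i_0}},\qquad\|D^{-1}Av\|_1\le\Lambda\sum_i\sum_{f=ij}\omega_f\|v_j\|\le\Lambda\|v\|_1.$$

Now $D^{-1/2}z_s=(D^{-1}A)^sD^{-1/2}z_0$ and $\|z_s\|^2\ge\pi_{i_0}N/K$. So both $\|y\|_1$ and $\|y'\|_1$ are at most $\Lambda^{t+3/2}\sqrt{K/N}$. With $\xi_i=(\|y_i\|^2+\|y'_i\|^2)^{1/2}$, we conclude that

$$\sum_i\pi_i\xi_i^2\le2\Lambda,\qquad\sum_i\pi_i\xi_i\le\ell,\quad\text{where }\ell=2\Lambda^{t+3/2}\sqrt{K/N}. \tag{5}$$

*Step 3: a level set.* For an edge $f=ij$ put $\xi_f=\min(\xi_i,\xi_j)$ and

$$T_f=\|C_{ji}y_i\|^2+\|C_{ji}y'_i\|^2+\|C_{ij}y_j\|^2+\|C_{ij}y'_j\|^2.$$

Name the endpoints so that $\xi_j\le\xi_i$. The contribution of $f$ to $\langle y',Ay\rangle$ is

$$\omega_f\big(\langle C_{ji}y'_i,y_j\rangle+\langle C_{ji}y_i,y'_j\rangle\big)\le\omega_f\sqrt{T_f}\;\xi_f.$$

By the definition of $D$ and (4), $\sum_f\omega_fT_f\le8$. This is where the matrix-valued degrees are used. Cauchy–Schwarz and (4) now give $\sum_f\omega_f\xi_f^2\ge\psi/8$.

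Let $\zeta=\psi/(16\ell)$. By (5),

$$\sum_f\omega_f\min(\xi_f^2,\zeta^2)\le\zeta\sum_f\omega_f\xi_f\le\zeta\ell=\psi/16.$$

So the sets $B_\tau=\{i:\xi_i^2>\tau\}$ satisfy

$$\int_{\zeta^2}^\infty\omega_F(B_\tau)\,d\tau\ge\frac\psi{16},\qquad\int_{\zeta^2}^\infty\pi(B_\tau)\,d\tau\le2\Lambda.$$

Hence some $\tau\ge\zeta^2$ gives a set $B=B_\tau$ satisfying (3). Finally, $\pi_i\ge1/N$ and (5) give

$$|B|\le N\pi(B)\le N\ell/\zeta=16N\ell^2/\psi=64\Lambda^{2t+3}K^{1+1/t}.\qquad\square$$

**Corollary 3.4** Let $1/2<\beta<1$, $b=1/(2\beta-1)$ and $N\ge2$. Suppose that the hypotheses of Lemma 3.3 hold with $K=N^{1-\beta}$. Then there are disjoint sets, each of size at most $64\Lambda^{b+4}N^\beta$, that contain edges of total weight at least $1/(64\Lambda^b)$.

**Proof:** Take $t=\lceil\ln N/(2b\ln\Lambda)\rceil$. Then $\Lambda^{2t}\le\Lambda^2N^{2\beta-1}$ and $K^{1/t}\le\Lambda^{2b(1-\beta)}=\Lambda^{b-1}$. □

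In our applications there is time to find the sets by exhaustive search: at each step we take a set of the permitted size that maximizes $\omega_F(B)/\pi(B)$.

## 4 Improved Positive Results

### 4.1 Instances of large value

We first apply the procedure with one node for each variable.

**Theorem 4.1** Let $1/2<\beta<1$ and $b=1/(2\beta-1)$. There is a level $r=O(96^bq^{10}n^\beta)$ with the following property. From any level-$r$ solution of value $c$ to an instance of MAX 2CSP$_q$, one can compute in time $(nq)^{O(r)}$ an assignment of value at least

$$2^{-10}\,96^{-b}\;c\,(c/q)^{1/(2\beta)}.$$

Consequently, a deterministic algorithm finds an assignment of value $\Omega_\beta\big(\mathrm{opt}\cdot(\mathrm{opt}/q)^{1/(2\beta)}\big)$ in time $(nq)^{O(r)}$.

**Proof:** Independent rounding, derandomized by conditional expectations, has value at least $c/(4q)$. This suffices when $c<1/q$, so assume $c\ge1/q$.

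Let $\varphi(u)=(1/n+\sum_{e\ni u}w_e)/3$ and $r_0=\lceil4608\,q^6(136q)^4n^\beta\rceil$. Apply Lemma 2.3 with $t=r_0$. The conditioned solution has value at least $c/2$ with probability at least $c/2$. Its global correlation exceeds $8(\ln q)/(cr_0)$ with probability at most $c/4$. By enumeration we can therefore find a conditioned solution $\mu$, of value $c'$, with

$$c'\ge c/2\ge\frac1{2q},\qquad G_\varphi(\mu)\le\frac{8q^2}{r_0}.$$

Put $Q=q/c'\le2q^2$ and $m=8Q^{1/(2\beta)}$. Let $c_e$ be the total probability of the $m$-strong pairs that satisfy $e$.

If $\sum_ew_ec_e<c'/2$, then weak pairs carry at least half of the value. By Proposition 3.2, independent rounding gives value at least $c'/(2m)=c'Q^{-1/(2\beta)}/16$.

Otherwise, keep only the constraints with $c_e\ge c'/4$. Over these constraints, $W=\sum w_ec_e\ge c'/4\ge1/(8q)$. Take them as the edges of a multigraph on the variables, with weights $\omega_e=w_ec_e/W$. Let $N=n$ and $k=q$, and let $C$ be the correlation matrix.

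By Proposition 3.2, each edge $uv$ has $\|C_{uv}\|_F^2\ge mc_e/16\ge mc'/64$. Thus (1) holds with $\lambda=m/(64Q)$, and

$$\Lambda=96\,Q^{1-1/(2\beta)}\le136q,\qquad\Lambda^b=96^bQ^{1/(2\beta)}.$$

Since $\omega_e\le8qw_e$, we have $\pi_u\le24q\,\varphi(u)$. Hence

$$\sum_{u,v}\pi_u\pi_v\|C_{uv}\|_F^2\le(24q)^2q^2G_\varphi(\mu)\le\frac{4608\,q^6}{r_0}\le\frac1{\Lambda^4n^\beta}.$$

This is (2) with $K=n^{1-\beta}$. Corollary 3.4 gives disjoint sets of variables, each of size at most $r_1=\lceil128\cdot96^bq^2(136q)^4n^\beta\rceil$.

Set $r=r_0+r_1$, so that $\mu$ has level at least $r_1$. On each set $B$, the solution $\mu$ is then a probability distribution. So some assignment to $B$ satisfies weight at least $\sum_{e\subseteq B}w_ec_e$ inside $B$. We find the best assignment to each set by exhaustive search, and assign the other variables arbitrarily. The value obtained is at least

$$\frac W{64\Lambda^b}\ge\frac{c'\,Q^{-1/(2\beta)}}{256\cdot96^b}.$$

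In both cases the theorem follows, since $c'Q^{-1/(2\beta)}\ge\frac14\,c\,(c/q)^{1/(2\beta)}$. □

**Corollary 4.2** There is an absolute constant $c_0>0$ such that the following holds for $\beta=1-1/(4\log_2q)$ and some $r=O(q^{10}n^\beta)$. Every instance with a level-$r$ solution of value $c$ has $\mathrm{opt}\ge c_0c^{3/2}/\sqrt q$. Moreover, an assignment of value at least $c_0\,\mathrm{opt}^{3/2}/\sqrt q$ can be found in time $(nq)^{O(r)}$.

**Proof:** Here $\beta\ge3/4$, so $b\le2$ and $1/(2\beta)-1/2\le1/(6\log_2q)$. If $c\ge1/q$, then $(c/q)^{1/(2\beta)}\ge2^{-1/3}\sqrt{c/q}$, and we use Theorem 4.1. If $c<1/q$, independent rounding gives $c/(4q)\ge c^{3/2}/(4\sqrt q)$. □

### 4.2 Arbitrary instances

When the value is small, different labels of one variable may be useful in different parts of the instance. We therefore apply the procedure with one node for each label. Two pieces can now compete for a variable, and the following definition keeps such conflicts under control.

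**Definition 4.3** An **$(N,r,\rho)$-rounding** receives a level-$r$ solution $\mu$, a set $L$ of at most $N$ labels, and weights $w_f\ge0$ on the pairs in $L$. In time $(nq)^{O(r)}$ it outputs a random set $X\subseteq L$, with at most one label of each variable, such that

$$\Pr[i\in X]\le\nu(i)\ \text{ for all }i,\qquad\mathbb E\sum_{f\subseteq X}w_f\ge\rho\sum_fw_f\,\mu(f).$$

For $N\ge2$ there is an $(N,\lceil N\rceil,1/2)$-rounding. Draw the variables that have a label in $L$ from their joint distribution. With probability $1/2$ output the drawn labels that lie in $L$, and otherwise output nothing.

An $(nq,r,\rho)$-rounding gives a randomized $\rho/2$-approximation algorithm. We let $L$ consist of all labels, let $w_f$ be the weight of the constraints that $f$ satisfies, and extend $X$ arbitrarily to an assignment.

**Lemma 4.4** Let $1/q\le\kappa\le1$, $\Lambda=12/\kappa^2$ and $1\le K\le N$, and let $t\ge1$ be an integer. Suppose there is an $(N',r,\rho)$-rounding with $r\ge2$ and $N'\ge64\Lambda^{2t+3}K^{1+1/t}$. Then there is an $(N,\ r+O(q^{17}N/K),\ \rho')$-rounding with

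$$\rho'=2^{-12}\min\Big\{\frac1{\kappa q},\ \frac{\rho\,K^{-1/t}}\Lambda\Big\}.$$

**Proof:** Call $\sum_fw_f\mu(f)$ the value. If the pairs with $\mu(f)<q^{-2}$ carry half of it, independent rounding restricted to $L$ has ratio $1/8$. Otherwise discard these pairs, losing a factor 2, and scale the weights to sum to 1. The value $c$ is now at least $q^{-2}$.

Let $\varphi(u)$ be the sum of $(1/|L|+\sum_{f\ni i}w_f)/3$ over the labels $i\in L$ of $u$. Let $r_0=\lceil4608\,q^9(12q^2)^4N/K\rceil$. Apply Lemma 2.3 with parameter $r_0$, and draw $\sigma$ at random. Call $\sigma$ *good* if $\mu_\sigma$ has value $c_\sigma\ge c/4$ and $G_\varphi(\mu_\sigma)\le8q^3/r_0$.

The second condition fails with probability at most $1/(4q^2)\le c/4$, and $c_\sigma\le1$ always. Hence $\mathbb E[c_\sigma\mathbf 1_{\text{good}}]\ge c/2$. If $\sigma$ is not good we output nothing. The smoothed marginals $\nu_\sigma$ average to $\nu$, so for good $\sigma$ it suffices to output each label $i$ with probability at most $\nu_\sigma(i)$.

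Fix a good $\sigma$ and put $m=8\kappa q$. If the $m$-weak pairs of $\mu_\sigma$ carry half of $c_\sigma$, independent rounding gives at least $c_\sigma/(16\kappa q)$.

Otherwise the strong pairs carry $W\ge c_\sigma/2\ge1/(8q^2)$. Take them as the edges of a graph on $L$, with weights $\omega_f=w_f\mu_\sigma(f)/W$. Let $k=1$, and let $C$ be the correlation matrix of $\mu_\sigma$ restricted to $L$. By Proposition 3.2, (1) holds with $\lambda=\kappa^2$. A label $i$ of $u$ has $\pi_i\le24q^2\varphi(u)$, so

$$\sum_{i,j}\pi_i\pi_jC(i,j)^2\le(24q^2)^2q^2G_\varphi(\mu_\sigma)\le\frac{4608\,q^9}{r_0}\le\frac K{\Lambda^4N}.$$

Lemma 3.3 now gives disjoint sets $B\subseteq L$, each of size at most $N'$, whose internal pairs carry value at least $WK^{-1/t}/(64\Lambda)$.

Apply the given rounding to $\mu_\sigma$ on each $B$ independently, obtaining sets $X_B$. Activate each $B$ independently with probability $1/4$. Take the union of the active sets $X_B$, and delete all labels of any variable that occurs in it more than once. Each label $i$ is output with probability at most $\nu_\sigma(i)$.

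Suppose that $B$ is active and $f\subseteq X_B$. The other active pieces contain a label of a given variable $u$ with probability at most $\frac14\sum_a\nu_\sigma(u,a)=\frac14$. So $f$ survives with probability at least $1/2$. The expected weight of the output is thus at least

$$\frac\rho8\cdot\frac{c_\sigma}2\cdot\frac{K^{-1/t}}{64\Lambda}.$$

Averaging over $\sigma$, and accounting for the initial factor 2, proves the lemma. □

**Theorem 4.5** MAX 2CSP$_q$ has randomized algorithms with the following expected approximation ratios.

1. For $1/2<\beta<1$: ratio $\Omega_\beta(q^{-2/(2\beta+1)})$, in time $(nq)^{O_\beta(q^{18}n^\beta)}$.
2. For $\beta=1-1/(4\log_2q)$: ratio $\Omega(q^{-2/3})$, in time $(nq)^{O(q^{18}n^\beta)}$.
3. For every $\beta\in(0,1)$: ratio $\Omega_\beta(q^{-1+\gamma})$, in time $(nq)^{q^{O(1/\beta)}n^\beta}$, where $\gamma>0$ depends only on $\beta$.

**Proof:** For part 1, let $b=1/(2\beta-1)$, $N=nq$, $K=N^{1-\beta}$ and $\kappa=q^{-1/(2b+1)}$. Choose $t$ as in Corollary 3.4. Apply Lemma 4.4 to the rounding of ratio $1/2$ with $N'=64\Lambda^{b+4}N^\beta$. We have

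$$\frac1{\kappa q}=q^{-2/(2\beta+1)},\qquad\frac{K^{-1/t}}\Lambda\ge\Lambda^{-b}=12^{-b}q^{-2/(2\beta+1)}.$$

The level used is $O(12^bq^{18}n^\beta)$.

Part 2 follows, because there $b\le2$ and $2/(2\beta+1)-2/3=O(1/\log q)$.

For part 3, put

$$J=\lceil1/\beta\rceil+1,\quad R=\max\{n^\beta,(12q^2)^{16J+28}\},\quad N_j=R^{1+j/4},\quad\gamma_j=(8J+3)^{-j}.$$

We show by induction on $j\le4J$ that there is a rounding for $N_j$ labels, of level $O((j+1)q^{17}R)$ and ratio $\Omega_\beta(q^{-1+\gamma_j})$. The rounding of ratio $1/2$ covers $j=0$.

For $j\ge1$, use Lemma 4.4 with $N=N_j$, $K=N_j/R\le R^J$, $\kappa=q^{-\gamma_j}$ and $t=\lceil\ln R/(4\ln\Lambda)\rceil$. Then $\Lambda^{2t}\le\Lambda^2\sqrt R$ and $K^{1/t}\le\Lambda^{4J}$. Since $\Lambda\le12q^2$, the choice of $R$ gives

$$64\Lambda^{2t+3}K^{1+1/t}\le64\Lambda^{4J+5}N_j/\sqrt R\le N_{j-1}.$$

The two terms in $\rho'$ are $q^{-1+\gamma_j}$ and

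$$\Omega_\beta\big(\kappa^{8J+2}q^{-1+\gamma_{j-1}}\big)=\Omega_\beta(q^{-1+\gamma_j}).$$

This completes the induction. As $nq\le R^J\le N_{4J}$, we may take $\gamma=\gamma_{4J}$. □

## 5 A Matching Negative Result

We now show that the factor $1/\sqrt q$ in Corollary 4.2 is the right one. The source problem is the one from the opening example, with random shifts.

Let $p\ge3$ be prime, and consider $N$ variables over $\mathbb F_p$, which we call *points*. A **line constraint** $\ell$ names distinct points $z_{\ell,i}$ and shifts $h_{\ell,i}\in\mathbb F_p$, for $i\in\mathbb F_p$. It is satisfied if $x_{z_{\ell,i}}+h_{\ell,i}$ is an affine function of $i$. The affine functions form a linear code in which any two coordinates are independent, so the following is a special case of a theorem of Tulsiani.

**Theorem 5.1 [22]** Fix $p$ and a positive integer $\Delta$. Choose $\Delta N$ line constraints independently, with uniformly random points and shifts. With probability $1-o(1)$ as $N\to\infty$, there is a solution of level $\Omega_{p,\Delta}(N)$ under which every constraint has probability 1.

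Comparing lines with points, as Chan does [6], gives soundness $O(\log q/\sqrt q)$. Comparing lines with lines removes the logarithm.

**Theorem 5.2** For every $q\ge484$ there are instances of MAX 2CSP$_q$, with arbitrarily large numbers $n$ of variables, that have a solution of level $\Omega_q(n)$ and value 1, but have $\mathrm{opt}\le48/\sqrt q$.

**Proof:** Choose a prime $p$ with $\sqrt q/2<p\le\sqrt q$, so that $p\ge11$. We use $p^2$ symbols of the alphabet; the others satisfy no constraint. Take a random system as in Theorem 5.1, with $\Delta$ large in terms of $p$.

The new instance has one variable for each line constraint $\ell$. Its label $(a,a')\in\mathbb F_p^2$ *suggests* the value $a+a'i-h_{\ell,i}$ for the point $z_{\ell,i}$. Draw an incidence $(\ell,i)$ uniformly, and then draw a second incidence uniformly among those at the same point. The two coincide with probability at most $1/(\Delta p)\le1/2$. If they differ, they belong to different lines. Our constraints are drawn by conditioning on this event, and they require the two suggestions to agree.

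Give $\ell$ the label determined by its points $z_{\ell,0}$ and $z_{\ell,1}$. Then each new constraint holds whenever its two line constraints do. So Theorem 5.1 yields a solution of value 1 and linear level.

It remains to bound $\mathrm{opt}$. For this we fix the points and use only the randomness of the shifts. A *profile* $P$ gives a probability vector $P_z$ on $\mathbb F_p$ for each point $z$. Define

$$Y_\ell(P)=\max_{a,a'}\sum_iP_{z_{\ell,i}}(a+a'i-h_{\ell,i})-\frac12S_\ell,\qquad S_\ell=\sum_i\|P_{z_{\ell,i}}\|_2^2.$$

We claim that $\mathbb E\,Y_\ell(P)\le3$ for each fixed $P$. For fixed $a,a'$, the terms $T_i$ of the first sum are independent and lie in $[0,1]$. They satisfy $\sum_i\mathbb ET_i=1$ and $\sum_i\mathbb ET_i^2=S_\ell/p$. Put $s=\ln p$. For $T\in[0,1]$ we have $e^{sT}\le1+sT+pT^2$, and so

$$\mathbb E\exp\Big(s\sum_iT_i\Big)\le\exp(s+S_\ell).$$

Sum over the $p^2=e^{2s}$ labels and apply Jensen's inequality. The expected maximum is at most $(3s+S_\ell)/s$, which is at most $3+S_\ell/2$ because $s>2$. This proves the claim.

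Choose a finite $(1/p)$-net of the probability vectors on $\mathbb F_p$, in the $\ell_1$ norm. It gives $2^{O_p(N)}$ profiles, and moving to the nearest one changes each $Y_\ell$ by at most 2. For a fixed profile the $Y_\ell$ are independent and lie in $[-p/2,p]$. By Hoeffding's inequality, their average exceeds 4 with probability at most $\exp(-8\Delta N/(9p^2))$. For large $\Delta$, a union bound shows that with probability $1-o(1)$ the average of $Y_\ell(P)$ is at most 6 for *every* profile $P$.

Now take any assignment. Let $P_z$ be the distribution of the suggestions at $z$, chosen arbitrarily if $z$ lies on no line. Let $V$ be the probability that two suggestions agree, before conditioning. Then $V$ is the average over incidences of $P_z(\text{suggestion})$, and it is also the average over incidences of $\|P_z\|_2^2$. So the average of $Y_\ell(P)$ is at least $pV-pV/2$, and $V\le12/p$. Conditioning at most doubles this. Hence $\mathrm{opt}\le24/p\le48/\sqrt q$. □

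Together with Corollary 4.2, this determines the power of the hierarchy on instances that it believes to be satisfiable. For fixed $q$ and large $n$, their worst-case optimum is $\Theta(1/\sqrt q)$ at every level from $O_q(n^{1-1/(4\log_2q)})$ up to $\Omega_q(n)$.

## 6 Lower Bounds for Gadgets and Proof Systems

### 6.1 Gadget reductions

The following definition covers the gadgets of [21], whose witness functions supply the intended values. It also allows gadgets to share auxiliary variables, as in Section 5.

**Definition 6.1** A **local reduction with completeness $c$** maps systems of $N$ constraints to instances of MAX 2CSP$_q$ with $O(N)$ variables, as follows.

- Each new variable has an *intended value*, which is a function of $O(1)$ old variables.
- The new constraints are divided into gadgets of $O(1)$ constraints each, and every gadget is attached to $O(1)$ old constraints.
- Whenever those old constraints hold, the intended values satisfy at least a fraction $c$ of the weight of the gadget.

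The implied constants may depend on the reduction in any way.

**Theorem 6.2** Consider a local reduction with completeness $c$ from three-variable parity constraints to MAX 2CSP$_q$. For every $\epsilon>0$ there are systems of value at most $1/2+\epsilon$ whose images have $\mathrm{opt}\ge c_0c^{3/2}/\sqrt q$.

**Proof:** By Grigoriev [7] and Schoenebeck [19], there are arbitrarily large systems of $N$ parity constraints, of value at most $1/2+\epsilon$, with a solution of level $\Omega(N)$ under which every constraint has probability 1. Substituting the intended values gives a solution of level $\Omega(N)$ for the image. Each gadget and its attached constraints involve $O(1)$ old variables, on which the solution is a probability distribution. So the new solution has value at least $c$. Corollary 4.2 needs only $o(N)$ levels, and therefore applies when $N$ is large. □

This bound needs no complexity assumption. The same proof applies to the random line systems of Theorem 5.1. For these, the reduction of Theorem 5.2 is local with completeness 1, so it is optimal among such reductions up to a constant factor.

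### 6.2 The length of two-query PCPs

For reductions of arbitrary form we need an assumption. We use the following weakening of the randomized Exponential Time Hypothesis [16].

**Hypothesis 6.3** There is no $\epsilon>0$ for which a bounded-error randomized algorithm decides 3SAT formulas of size $n$ in time $2^{O(n^{1-\epsilon})}$.

For constants $0<s<c\le1$, $q$ and $A$, a **$(c,s,q)$-PCP of exponent $A$** is a polynomial-time reduction from 3SAT formulas of size $n$ to instances of MAX 2CSP$_q$ with $O(n^A)$ variables. Satisfiable formulas must give $\mathrm{opt}\ge c$, and unsatisfiable ones $\mathrm{opt}\le s$. Any nonadaptive two-query verifier with logarithmic randomness and proof length $O(n^A)$ gives such a reduction.

**Theorem 6.4** Assume Hypothesis 6.3.

1. If $s<c_0c^{3/2}/\sqrt q$, every $(c,s,q)$-PCP has exponent at least $1+1/(4\log_2q)$.
2. Fix $c>0$, $1/2<\alpha<1$ and $\epsilon>0$. For all large $q$, every $(c,q^{-\alpha},q)$-PCP has exponent at least $2\alpha-\epsilon$.
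3. For every $A\ge1$ there is an $\eta>0$ such that, for all large $q$, every $(c,s,q)$-PCP of exponent $A$ has $s/c\ge q^{-1+\eta}$.

**Proof:** Suppose that one of our algorithms, with parameter $\beta$, finds expected value at least some constant $s'>s$ whenever $\mathrm{opt}\ge c$. It then finds an assignment of value greater than $s$ with probability at least $s'-s$. No such assignment exists for an unsatisfiable formula. A constant number of runs therefore decides 3SAT in time $2^{O(n^{A\beta}\log n)}$, and the hypothesis forces $A\ge1/\beta$.

For part 1, use Corollary 4.2.

For part 2, choose $\beta\in(1/(2\alpha),1)$ with $1/\beta\ge2\alpha-\epsilon$. Since $1/(2\beta)<\alpha$, the value guaranteed by Theorem 4.1 exceeds $q^{-\alpha}$ for large $q$.

For part 3, use Theorem 4.5(3) with $\beta=1/(2A)$, and take $\eta=\gamma/2$. If $s/c<q^{-1+\eta}$ for large $q$, we would obtain $A\ge2A$. □
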